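\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\scrD}{\mathscr{D}}
\newcommand{\scrY}{\mathscr{Y}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfw}{\mathbf{w}}
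\newcommand{\bfx}{\mathbf{x}}

\title{Switching complexity of neural ODEs via relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the simultaneous control of $n$ random data points by a single-neuron ReLU neural ODE in fixed dimension $d\ge2$. Controls are piecewise constant, and their complexity is the number $L$ of switches. To a control we attach two joint laws of input, target and prediction, one on the dataset and one on unseen data. We prove that, almost surely, $dL^2/n$ $\Gamma$-converges to the relative entropy of the first law with respect to the second. This determines, with the exact constant, the number of switches needed for every possible combination of training and test behavior. The inputs are only assumed to be bounded and to satisfy a mild non-concentration condition. In particular, exact classification takes $(1+o(1))\sqrt{nH(Y|X)/d}$ switches, where $H(Y|X)$ is the conditional entropy of the label, whereas cluster-based controls use order $n/d$. Steering the points to vector targets with a given mean square error obeys the same law, with the rate--distortion function in place of the entropy. We also find the exponential order of the probability that random labels can be classified below the threshold, and the limiting training and test errors of switch-penalized controls.
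\end{abstract}

\section{Introduction}

Two things are asked of a model in supervised learning: how large it must be to fit the examples, and what it then predicts elsewhere. For deep networks the first is usually studied by explicit constructions and the second by uniform bounds, each with unspecified constants. We show that for one deep architecture both are governed by a single exact formula.

Neural ordinary differential equations (neural ODEs) describe residual networks in continuous time \cite{E,Chen}. The weights become controls, which must steer all the data at once. Following \cite{RBZ,AOZ}, we consider the single-neuron system
\begin{equation}\label{eq:node}
\dot\bfx(t)=\bfw(t)\,\big(\bfa(t)\cdot\bfx(t)+b(t)\big)_+,\qquad t\in(0,T),
\end{equation}
in $\R^d$. The control $\theta=(\bfw,\bfa,b)$ is piecewise constant with values in $\mathbb S^{d-1}\times\R^d\times\R$. We write $L(\theta)$ for its number of discontinuities, or switches, and $\Phi_T(\cdot;\theta)$ for the flow map. The value of $T$ is immaterial, since multiplying $(\bfa,b)$ by a positive constant rescales time.

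The prediction is $F_\theta=g\circ\Phi_T(\cdot;\theta)$, with a fixed final layer $g:\R^d\to\scrY$. We treat two tasks together:
\begin{itemize}
\item \emph{Classification:} $\scrY=\{0,\dots,S-1\}$, and $g(\bfx)$ is the number of $j\in\{1,\dots,S-1\}$ with $x^{(1)}>j$. For $S=2$ the decision boundary is $\{x^{(1)}=1\}$.
\item \emph{Control to vector targets:} $\scrY=\R^d$, and $g$ is the identity.
\end{itemize}

\subsection*{Notation}
\begin{itemize}
\item The coordinates of $\bfx$ are $x^{(1)},\dots,x^{(d)}$, and $\bfe_1=(1,0,\dots,0)$.
\item Logarithms are in base $2$. Relative entropy $\KL(P\|Q)$, conditional entropy $H(Y|X)$, conditional mutual information $I(Y;U|X)$ and the binary entropy function $H_2$ are measured in bits.
\item Convergence of probability measures is weak convergence. Probability spaces are complete.
\item The dimension $d\ge2$ is fixed, and constants may depend on it.
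\end{itemize}

\section{Problem formulation and main results}

Let $(X_i,Y_i)_{i\ge1}$ be independent copies of a pair $(X,Y)$ with law $\rho$ on $[0,1)^d\times\scrY$, and let $\scrD_n$ consist of the first $n$ of them. We assume throughout that the law $\mu$ of $X$ satisfies
\begin{equation}\label{eq:energy}
\iint|\bfx-\bfx'|^{-\gamma}\,d\mu(\bfx)\,d\mu(\bfx')<\infty\qquad\text{for some }\gamma>0.
\end{equation}
This holds if $\mu$ has a bounded density on the cube, or on a compact submanifold of positive dimension. Nothing is assumed about the law of $Y$ given $X$.

A control \emph{classifies} $\scrD_n$ if $F_\theta(X_i)=Y_i$ for all $i\le n$. \'Alvarez-L\'opez, Orive-Illera and Zuazua \cite{AOZ} showed that two classes of $N$ points in general position can be classified with $4\lceil N/d\rceil-1$ switches. They observed that random data may need fewer, and computed the law of the number of switches for a method in which $\bfa$ is a fixed coordinate vector. Their work leaves two questions open.

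\begin{question}\label{q1}
Over all controls, how is the minimal number of switches for a random dataset distributed, and how does it depend on the way the classes cluster?
\end{question}

\begin{question}\label{q2}
How do controls with few switches behave on unseen data, and what is gained by giving up some accuracy on the dataset?
\end{question}

We answer both by computing the cost of every joint behavior on seen and unseen data.

\begin{definition}
The \emph{training law} and the \emph{test law} of a control $\theta$ are
\[
P^n_\theta=\frac1n\sum_{i=1}^n\delta_{(X_i,Y_i,F_\theta(X_i))},\qquad Q_\theta=\text{law of }(X,Y,F_\theta(X))\text{ under }\rho.
\]
Denote the coordinates of $\R^d\times\scrY\times\scrY$ by $(X,Y,U)$. A pair $(P,Q)$ of probability measures on this space is \emph{admissible} if $(X,Y)$ has law $\rho$ under both, and $Q=\rho(d\bfx,dy)\,q(du|\bfx)$ for some probability kernel $q$.
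\end{definition}

The last condition says that a prediction on unseen data cannot depend on the target except through the input.

\begin{theorem}\label{thm:main}
With probability one, the following two statements hold.
\begin{enumerate}
\item[(i)] Let $\theta_n$ be any controls, possibly depending on the data, with $(P^n_{\theta_n},Q_{\theta_n})\to(P,Q)$ along a subsequence. Then $(P,Q)$ is admissible and, along that subsequence,
\[
\liminf\frac{d\,L(\theta_n)^2}{n}\ge\KL(P\|Q).
\]
\item[(ii)] For every admissible pair $(P,Q)$ there are controls $\theta_n$ such that
\[
(P^n_{\theta_n},Q_{\theta_n})\to(P,Q)\qquad\text{and}\qquad\frac{d\,L(\theta_n)^2}{n}\to\KL(P\|Q).
\]
In classification, if $P(U=Y)=1$, they can be chosen to classify $\scrD_n$ for all large $n$.
\end{enumerate}
\end{theorem}

In other words, the least value of $dL^2/n$ that produces a given pair of laws $\Gamma$-converges to their relative entropy, extended by $+\infty$ to non-admissible pairs. We first apply this to exact classification. Write $\eta(y|\bfx)=\PP(Y=y\mid X=\bfx)$.

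\begin{theorem}\label{thm:class}
Let $L_n^*$ be the minimal number of switches of a control that classifies $\scrD_n$. With probability one,
\begin{equation}\label{eq:entropy}
\lim_{n\to\infty}\frac{L_n^*}{\sqrt n}=\sqrt{\frac{H(Y|X)}{d}},
\end{equation}
and the following hold for controls $\theta_n$ that classify $\scrD_n$ for all large $n$.
\begin{enumerate}
\item[(a)] If $L(\theta_n)=L_n^*+o(\sqrt n)$, then $Q_{\theta_n}\to\rho(d\bfx,dy)\,\eta(du|\bfx)$. In particular, the test error tends to $1-\E\sum_y\eta(y|X)^2$.
\item[(b)] Suppose that $\eta(Y|X)<\max_y\eta(y|X)$ with positive probability. If the test error tends to the Bayes error, then $L(\theta_n)/\sqrt n\to\infty$. Conversely, if $k_n/\sqrt n\to\infty$, then the Bayes error is attained in the limit by some such controls with $L(\theta_n)\le k_n$.
\end{enumerate}
\end{theorem}

To leading order, then, clustering matters only through $H(Y|X)$. The limit in (a) is the asymptotic error of the nearest-neighbor rule \cite{CH}.

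In the random model of \cite{AOZ} we can also estimate the probability of success below the threshold.

\begin{theorem}\label{thm:prob}
Draw $N$ points with label $1$ and $N$ points with label $0$ independently from $\mu$, and let $L^*$ be the minimal number of switches that classifies them. Suppose that $dk_N^2/(2N)\to R\in(0,\infty)$. If $R>1$, then $\PP(L^*\le k_N)\to1$. If $R\le1$, then
\[
\PP(L^*\le k_N)=2^{-2N(1-R)+o(N)}.
\]
\end{theorem}

\begin{remark}
The exact constant is needed for any conclusion about the test error. Suppose that the label is a function of $X$, flipped with probability $0.1$. Controls with $L_n^*$ switches that classify the data have limiting test error $0.18$. Now let $q$ flip the same function with probability $t$. By Theorem~\ref{thm:main}(ii), the data can be classified with limiting test error $0.1+0.8t$ and with $dL^2/n\to-0.1\log t-0.9\log(1-t)$. This is less than $4H_2(0.1)$ for both $t=10^{-4}$ and $t=3/4$. So with $2L_n^*$ switches and no training error, the test error can be below $0.1001$, and it can be $0.7$.
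\end{remark}

The next two corollaries concern approximate fitting. The first gives the trade-off asked for in Question~\ref{q2}.

\begin{corollary}\label{cor:pen}
Let $S=2$ and $0<\lambda<1/2$, and put $e=\min\{\eta(0|X),\eta(1|X)\}$. Let $\theta_n$ minimize
\[
\log\Big(\frac{1-\lambda}{\lambda}\Big)P^n_\theta(U\ne Y)+\frac{d\,L(\theta)^2}{n}.
\]
With probability one, $dL(\theta_n)^2/n\to\E\,(H_2(e)-H_2(\lambda))_+$, and
\[
P^n_{\theta_n}(U\ne Y)\to\E\min\{e,\lambda\},\qquad
Q_{\theta_n}(U\ne Y)\to\E\,e+\frac{\E\,[(1-2e)(e-\lambda)_+]}{1-2\lambda}.
\]
\end{corollary}

\begin{corollary}\label{cor:rd}
Let $\scrY=\R^d$, $\E|Y|^2<\infty$ and $\Delta>0$. Let $L_n^*(\Delta)$ be the minimal number of switches for which $\frac1n\sum_{i\le n}|\Phi_T(X_i;\theta)-Y_i|^2\le\Delta$. With probability one,
\[
\frac{d\,L_n^*(\Delta)^2}{n}\to R(\Delta):=\inf\big\{I(Y;U|X):\ \E|U-Y|^2\le\Delta\big\}.
\]
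\end{corollary}

For example, let $Y$ be a square-integrable function of $X$ plus independent isotropic Gaussian noise. The Gaussian rate--distortion formula \cite[Chapter 10]{CT} shows that reducing the root mean square error to a fraction $\epsilon\in(0,1)$ of the noise level takes $(1+o(1))\sqrt{n\log(1/\epsilon)}$ switches, in every dimension $d\ge2$.

\subsection*{Roadmap}
The quantity $dL^2$ has a simple origin. The $k$-th constant piece of a control has $2d$ effective parameters, and the remaining pieces can read about $L-k$ bits of each. This gives $\sum_k2d(L-k)\approx dL^2$ bits. In Section~\ref{sec:lower} we show that no more are available, and deduce Theorem~\ref{thm:main}(i). Section~\ref{sec:store} contains the main construction, which attains this count. There, almost every piece must both load $2d$ new numbers and read one bit of all the numbers loaded earlier. In Section~\ref{sec:code} we fill this memory with a random code and prove Theorem~\ref{thm:main}(ii). Section~\ref{sec:apps} derives the other results.

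\subsection*{Related work}
Constructive controls for \eqref{eq:node} with $O(n)$ switches are due to Ruiz-Balet and Zuazua \cite{RBZ}. They were extended to larger widths in \cite{AHZ}, and the bound for classification was lowered to $O(n/d)$ in \cite{AOZ}. For the worst datasets in general position, Sontag's parameter count \cite{Sontag} shows that this order cannot be improved. Upper bounds on the test error of neural ODEs are given in \cite{Marion} and, for semi-autonomous systems with noiseless targets, in \cite{ALZ}.

For feed-forward ReLU networks, bit extraction and layerwise counting of sign patterns give nearly matching bounds on the VC dimension \cite{BMM,BHLM}. Vardi, Yehudai and Shamir \cite{VYS} used bit extraction to memorize $n$ separated points with $\sqrt n$ parameters, up to logarithmic factors; see \cite{YY} for a recent refinement. The exponent $1/2$ in \eqref{eq:entropy} is therefore expected, and we use both techniques. These works do not identify leading constants.

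Closest to our statistical conclusions are the results of Manoj and Srebro on shortest interpolating programs \cite{MS} and of Harel et al.\ on smallest threshold networks with binary weights \cite{Harel}. Both obtain the error in Theorem~\ref{thm:class}(a) when a fixed classifier is corrupted by independent label flips. Both encode the noise by the seed of a pseudorandom function, an idea that we borrow. Penalized description length is studied in \cite{ZS}. The convergence in Theorem~\ref{thm:class}(a) is a form of the feature calibration that Nakkiran and Bansal conjectured for interpolating classifiers \cite{NB}.

Our necessity argument is of the type familiar from PAC-Bayesian bounds \cite{McA}. The scheme of a large table followed by a small decoder is Lupanov's principle of local coding \cite{Lup}, and Pippenger \cite{Pip} connected the size of Boolean circuits with rate--distortion theory. What is new here is the exact storage capacity of the flows of \eqref{eq:node}, with unrestricted real parameters, and the resulting description of all reachable pairs of laws.

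\section{Necessity via counting activation patterns}\label{sec:lower}

Under a constant control, the sign of $\bfa\cdot\bfx+b$ is preserved, and the flow at time $\tau$ is
\[
\bfx\mapsto\bfx+\frac{\exp(\tau\,\bfa\cdot\bfw)-1}{\bfa\cdot\bfw}\,\bfw\,(\bfa\cdot\bfx+b)_+,
\]
where the fraction means $\tau$ if $\bfa\cdot\bfw=0$. Absorbing the fraction into $\bfw$, we see that these flows are exactly the \emph{elementary maps}
\begin{equation}\label{eq:elem}
\bfx\mapsto\bfx+\bfw\,(\bfa\cdot\bfx+b)_+,\qquad \bfw,\bfa\in\R^d,\quad b\in\R,\quad 1+\bfa\cdot\bfw>0.
\end{equation}

We use Warren's bound in the following form \cite{GJ}: $k$ polynomials of degree at most $\Delta\ge1$ in $W$ variables produce at most $(8\mathrm e\Delta k)^W$ sign vectors in $\{-,0,+\}^k$.

\begin{lemma}\label{lem:count}
Fix affine functions $\phi_1,\dots,\phi_r$ on $\R^d$ and points $\bfx_1,\dots,\bfx_M$. As $\theta$ ranges over the controls with at most $L$ switches, the array of signs of $\phi_j(\Phi_T(\bfx_i;\theta))$ takes at most $\Pi$ values, where
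\[
\log\Pi= dL^2+C(L+1)^{3/2}\log\big(M(L+2)\big)
\]
and $C$ depends only on $d$ and $r$.
\end{lemma}

\begin{proof}
Let $s=\lceil\sqrt{L+1}\,\rceil$. After adding identities, $\Phi_T$ is a composition of $s^2$ elementary maps. By homogeneity, we may assume that in each map one entry of $(\bfa,b)$ is $\pm1$. There are $(2d+2)^{s^2}$ ways to select these entries and their signs. Fix one, so that each map has $2d$ free parameters.

Divide the maps into $s$ consecutive blocks of length $s$. Suppose it is known which neurons are active for each point in the first $j-1$ blocks. In block $j$, the argument of a neuron at a given point is a polynomial of degree at most $2s^2$ in the first $2djs$ parameters. Which polynomial it is depends only on the activations of that same point earlier in the block. So at most $M2^s$ polynomials can occur, and their signs determine all activations in the block.

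By Warren's bound, the logarithm of the number of complete activation patterns is at most
\[
\sum_{j=1}^s2djs\,\log\big(16\mathrm es^2M2^s\big)=ds^4+O\big(s^3\log(2sM)\big).
\]
Given a complete pattern, the values $\phi_j(\Phi_T(\bfx_i))$ are $rM$ polynomials of degree at most $2s^2$ in $2ds^2$ variables. Their signs add $O(s^2\log(2sM))$ to the logarithm. Finally, $s^4=L^2+O((L+1)^{3/2})$.
\end{proof}

For $r\ge0$, let $\cA_r$ be the partition of $\R^d$ into the half-open dyadic cubes of side $2^{-r}$ in $[-2^r,2^r)^d$ and the complement of that box. Let $\cB_r=\cA_r$ if $\scrY=\R^d$, and let $\cB_r$ be the partition into singletons if $\scrY$ is finite.

\begin{lemma}\label{lem:dv}
Let $G$ be a real function that is constant on each set of $\cA_r\times\cB_r\times\cB_r$. There is a constant $C$ such that, with probability one, for all large $n$ and all $\theta$ with $L=L(\theta)\le n$,
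\begin{equation}\label{eq:dv}
\int G\,dP^n_\theta-\log\int2^G\,dQ_\theta\le\frac{dL^2+C(L+1)^{3/2}\log n}{n}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $L\le n$ and draw an auxiliary sample of size $M=n^5$ from $\rho$, with training laws $P^M_\theta$. The set of $\cB_r$ containing $F_\theta(\bfx)$ is determined by the signs of finitely many fixed affine functions of $\Phi_T(\bfx;\theta)$. By Lemma~\ref{lem:count}, as $\theta$ varies, the vector of values of $G$ on the auxiliary sample takes at most $\Pi$ values, with $\log\Pi=O(n^2)$.

The Vapnik--Chervonenkis inequality \cite[Chapter II]{Pollard} bounds the probability of a uniform deviation larger than $t$, for a uniformly bounded class with at most $\Pi$ traces on any $M$ points, by $8\Pi\exp(-cMt^2)$. Hence, except with probability $8\Pi\exp(-cn^3)$,
\[
\sup_\theta\Big|\int2^GdP^M_\theta-\int2^GdQ_\theta\Big|\le\frac1n.
\]
On this event the logarithms of the two integrals differ by $O(1/n)$.

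Now select $n$ points of the auxiliary sample uniformly with replacement, and let $\tilde P^n_\theta$ be the resulting training laws. For each of the at most $\Pi$ vectors, the conditional expectation of $2^{n\int Gd\tilde P_\theta^n}$ is $(\int2^GdP_\theta^M)^n$. By Markov's inequality and a union bound, except with probability $n^{-3}$,
\[
\int G\,d\tilde P^n_\theta-\log\int2^G\,dP^M_\theta\le\frac{\log\Pi+3\log n}{n}\qquad\text{for all }\theta.
\]
The selected indices are distinct with probability at least $1-n^{-3}$. Conditionally on this, the selected points have the law of $\scrD_n$. So \eqref{eq:dv} fails with probability $O(n^{-3})$. Sum over $L\le n$ and apply the Borel--Cantelli lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Work on the almost sure event on which the empirical law of $\scrD_n$ converges to $\rho$, and Lemma~\ref{lem:dv} holds for all $r$ and all rational-valued $G$. Then $(X,Y)$ has law $\rho$ under $P$ and $Q$.

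Let $\varphi(y)$ and $\psi(\bfx,u)$ be bounded and continuous, and put $\bar\varphi(\bfx)=\E[\varphi(Y)\mid X=\bfx]$. Every test law satisfies $\int(\varphi-\bar\varphi)\psi\,dQ_\theta=0$. This identity passes to the limit, because $X$ always has law $\mu$ and $\bar\varphi$ is a limit in $L^1(\mu)$ of bounded continuous functions. So $Y$ and $U$ are conditionally independent given $X$ under $Q$, and the pair is admissible.

Let $R$ be the lower limit in the statement. We may assume that it is finite and is a limit. Then $L(\theta_n)=O(\sqrt n)$, and the right side of \eqref{eq:dv} tends to $R$. Every continuous, compactly supported $G$ is a uniform limit of the step functions considered above. Therefore
\[
\int G\,dP-\log\int2^G\,dQ\le R
\]
for all such $G$, and by dominated convergence for all bounded continuous $G$. The supremum of the left side is $\KL(P\|Q)$, by the Donsker--Varadhan formula \cite[Lemma 1.4.3]{DE}.
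\end{proof}

\section{Storage via perturbed tent maps}\label{sec:store}

It is convenient to allow limits of flows and free changes of coordinates.

\begin{definition}
Let $\cK\subset\R^d$ be compact. A map $\cK\to\R^d$ has \emph{cost} at most $k$ if it is a uniform limit of compositions of at most $k$ elementary maps and any number of affine maps with positive determinant.
\end{definition}

Uniform limits do not increase the cost. In particular, singular affine maps are free. The cost of a composition is at most the sum of the costs: approximate the outer map first, and use that its approximation is Lipschitz on $\R^d$. We identify a real number $z$ with the point $z\bfe_1$, and a tuple of bit strings of fixed lengths with the integer spelled by their concatenation.

\begin{lemma}\label{lem:tools}
The following hold on compact sets.
\begin{enumerate}
\item[(a)] A map of cost at most $k$ is a uniform limit of flow maps of \eqref{eq:node} with at most $k+C_d$ switches.
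\item[(b)] Let $\psi:\R\to\R$ be continuous and piecewise affine with $k$ breakpoints. For $i\ne j$, the shear that adds $\psi(x^{(i)})$ to $x^{(j)}$ has cost at most $k$. So does $z\mapsto\psi(z)$.
\item[(c)] Any map from a set of $k$ real numbers to $\R^d$ has cost at most $dk$.
\item[(d)] A map of bit strings computed by a Boolean circuit with fan-in two and size $s$, counting inputs and outputs, has cost $O(s^3)$.
\item[(e)] Suppose that $x^{(1)},x^{(2)}\in[0,1)$ on $\cK$, and that the first $\nu$ binary digits $\beta_0,\dots,\beta_{\nu-1}$ of $x^{(1)}$ are continuous on $\cK$. Replacing $x^{(1)}$ by the fractional part of $2^\nu x^{(1)}$, while adding $\sum_j2^j\beta_j$ to $x^{(2)}$, has cost at most $4\nu$. The same holds for any two coordinates.
\item[(f)] If $\cK\subset[0,1)^d$ and the first $\nu$ binary digits of every coordinate are continuous on $\cK$, then the map sending $\bfx$ to the string of these $d\nu$ digits has cost $\nu^{O(1)}$ as $\nu\to\infty$.
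\end{enumerate}
\end{lemma}

\begin{proof}
(a) Affine conjugates of elementary maps are elementary. Hence all the affine maps in a composition can be collected into one, applied last. Its linear part is a product of boundedly many transvections and positive dilations of one coordinate. Each of these has the form $I+\bfw\bfa^\top$ with $1+\bfa\cdot\bfw>0$. On a bounded set it agrees, up to a translation, with \eqref{eq:elem} for large $b$. Translations are elementary, with $\bfa=0$.

(b) Write $\psi$ as an affine function plus $k$ ReLU terms. Each term gives an elementary map with $\bfa\cdot\bfw=0$. For the second claim, write $\psi(z)$ in the second coordinate and apply a singular linear map.

(c) By approximation, assume that the images have distinct second coordinates. Write coordinates $2,\dots,d$ by shears from the first. Then correct the first by a shear from the second.

(d) Append zeros to the input to form a register of $s+3$ bits. On integers, a cyclic shift of the register is affine on each of two intervals. Any operation on its three leading bits is a translation on each of eight intervals. By (b), both have bounded cost. Thus an exchange of adjacent bits costs $O(s)$, and an operation on any three bits costs $O(s^2)$. Evaluate the gates in turn, erase all bits except the outputs, move these to the front, and divide by a power of two.

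(e) Before stage $j$ we have $x^{(2)}\in[0,2^j)$, and the leading digit of $x^{(1)}$ is $\beta_j$. By compactness, the points with $\beta_j=0$ and those with $\beta_j=1$ are separated by a gap in $x^{(1)}$. So a shear with two breakpoints adds $2^j\beta_j$ to $x^{(2)}$. The two sets are now separated by a gap in $x^{(2)}$. A dilation and a second such shear replace $x^{(1)}$ by $2x^{(1)}-\beta_j$.

(f) Use (e) to move $\nu$ digits from $x^{(1)}$ to $x^{(2)}$, and set $x^{(1)}$ to zero. Then move $2\nu$ digits from $x^{(2)}$ to $x^{(1)}$, followed by $\nu$ digits from each remaining coordinate. Before each transfer, rescale into $[0,1)$ by a power of two. Reorder the digits by (d).
\end{proof}

Let $\Lambda(z)=2z-4(z-\frac12)_+$ be the tent map. Its iterate $\Lambda^m$ has $2^m$ affine pieces on $[0,1]$, a standard source of expressivity in deep networks \cite{Tel}. The next lemma is the key step. It shows that $m$ neurons can compute $\Lambda^m$ and also hold almost $2dm$ arbitrary real numbers. The unperturbed system in its proof is a delayed version of Lozi's map \cite{Lozi}.

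\begin{lemma}\label{lem:gadget}
Let $m\ge2d$ and $D=2d(m-2d+2)$. For $1\le i\le D$ there exist $\chi_i\in\{\frac12,\frac34\}$, $\lambda_i\in\{\pm2^m\}$, and numbers $\zeta_i(\eps)$ converging to points of $(0,1)$ as $\eps\downarrow0$, with the following property. For every $(W_1,\dots,W_D)\in\R^D$ and all small $\eps$ there is a function $\Psi_\eps:\R\to\R$, of cost at most $m$ on compact sets, such that as $\eps\downarrow0$:
\begin{enumerate}
\item[(a)] $\Psi_\eps\to\Lambda^m$ locally uniformly;
\item[(b)] on each compact interval of $(-\infty,0)$, the function $\Psi_\eps$ is eventually affine;
\item[(c)] $\Psi_\eps\big(\zeta_i(\eps)+\eps\xi/\lambda_i\big)=\chi_i+\eps(W_i+\xi)+o(\eps)$ for every $i$ and every $\xi\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: a space of dimension $D$.} Write $z_k=\Lambda^k(z)$. On the $2^m$ open dyadic intervals of length $2^{-m}$ in $(0,1)$, consider the functions
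\begin{equation}\label{eq:v}
v(z)=\sum_{k=2d-2}^{m-1}\Big(\alpha_k+\sum_{i=0}^{2d-2}\alpha_{k,i}\,z_{k-i}\Big)\prod_{l=k+1}^{m-1}\Lambda'(z_l).
\end{equation}
They are affine on each interval and depend linearly on $D$ coefficients. We claim that $v=0$ only if all coefficients vanish.

The signs $s_l$ of $\Lambda'(z_l)$, $0\le l<m$, take every value in $\{\pm1\}^m$, one on each interval. In the derivative $v'$, the coefficient $\alpha_{k,i}$ multiplies a nonzero constant times $\prod_{l\notin[k-i,k]}s_l$. These are distinct characters of the group $\{\pm1\}^m$, so they are linearly independent. Hence $v=0$ forces all $\alpha_{k,i}=0$. The characters $\prod_{l>k}s_l$ are also distinct, so all $\alpha_k=0$. This proves the claim.

Each interval contains one point where $\Lambda^m=\frac12$ and one where $\Lambda^m=\frac34$. The values at these $2^{m+1}$ points determine $v$. We can therefore select $D$ of them, $\zeta_1,\dots,\zeta_D$, at which the values of $v$ can be prescribed freely. Put $\chi_i=\Lambda^m(\zeta_i)$ and $\lambda_i=(\Lambda^m)'(\zeta_i)$. Choose the coefficients so that $v(\zeta_i)=W_i$ for all $i$, and set them to zero for $k\notin[2d-2,m-1]$.

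\smallskip\noindent\textbf{Step 2: realization with $m$ neurons.} Put $\kappa=(-1)^{d-1}\eps^{1/3}$. Start from $\bfx_0=z\bfe_1$, and for $0\le k<m$ set
\begin{align*}
x_{k+1}^{(1)}&=\Lambda\big(x_k^{(1)}\big)+\kappa\,x_k^{(d)}+\eps\Big(\alpha_k+\sum_{j=1}^{d}\alpha_{k,j-1}\,x_k^{(j)}\Big),\\
x_{k+1}^{(j)}&=x_k^{(j-1)}+\frac\eps\kappa\,\alpha_{k+1+d-j,\,2d-j}\;x_k^{(d)},\qquad 2\le j\le d.
\end{align*}
Each step has the form $\bfx\mapsto A\bfx+\mathbf c-4\bfe_1(x^{(1)}-\frac12)_+$. Its Jacobian determinants on the two sides of $\{x^{(1)}=\frac12\}$ both equal $\eps^{1/3}+O(\eps^{2/3})$, so they are positive for small $\eps$. The step is the map \eqref{eq:elem} with $\bfw=-4A^{-1}\bfe_1$, $\bfa=\bfe_1$ and $b=-\frac12$, followed by an affine map. Here $1+\bfa\cdot\bfw$ is the ratio of the two determinants, so the step has cost at most one.

Define $\Psi_\eps(z)=x_m^{(1)}$. Since $\kappa\to0$ and $\eps/\kappa\to0$, we have $x_k^{(j)}\to z_{k-j+1}$ locally uniformly in $z$, where terms with a negative time index are zero. This proves (a). On a compact interval of $(-\infty,0)$, all $x^{(1)}_k$ are eventually below $\frac12$, which proves (b).

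\smallskip\noindent\textbf{Step 3: first-order expansion.} Put $Z_k=x_k^{(1)}$. Iterating the second line of the recursion gives
\[
x_k^{(d)}=Z_{k-d+1}+\frac\eps\kappa\sum_{j=2}^d\alpha_{k,2d-j}\,x^{(d)}_{k-1-d+j},
\]
and $x^{(d)}_{k-1-d+j}\to z_{k-(2d-j)}$. Substituting in the first line, we obtain, locally uniformly in $z$,
\begin{equation}\label{eq:rec}
Z_{k+1}=\Lambda(Z_k)+\kappa Z_{k-d+1}+\eps\Big(\alpha_k+\sum_{i=0}^{2d-2}\alpha_{k,i}\,z_{k-i}\Big)+o(\eps).
\end{equation}
Thus $d$ coordinates give access to $2d-1$ consecutive iterates.

Let $\bar Z_k$ and $\bar\Psi_\eps$ be the corresponding objects when all coefficients are zero, so that $\bar Z_{k+1}=\Lambda(\bar Z_k)+\kappa\bar Z_{k-d+1}$. On a small fixed neighborhood of $\zeta_i$, and for small $\eps$, the numbers $Z_k$, $\bar Z_k$ and $z_k$ lie on the same side of $\frac12$ for every $k<m$. There $\Lambda(Z_k)-\Lambda(\bar Z_k)=\Lambda'(z_k)(Z_k-\bar Z_k)$. Subtract the two recursions. By induction $Z_k-\bar Z_k=O(\eps)$, so the term containing $\kappa$ is $o(\eps)$. Comparing \eqref{eq:rec} with \eqref{eq:v} gives
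\[
\Psi_\eps=\bar\Psi_\eps+\eps v+o(\eps)
\]
uniformly on that neighborhood.

On the same neighborhood $\bar\Psi_\eps$ is affine and converges to $\Lambda^m$. So its slope tends to $\lambda_i$, and there is $\zeta_i(\eps)\to\zeta_i$ with $\bar\Psi_\eps(\zeta_i(\eps))=\chi_i$. This point does not depend on $(W_1,\dots,W_D)$. Property (c) follows.
\end{proof}

We now chain these blocks into a table. A query must come out together with the entry it asked for, since the decoder will need both.

\begin{proposition}\label{prop:table}
Let $J\to\infty$, and let the positive integers $\omega,\nu$ satisfy $\omega\le(\log J)^3$ and $\nu=o(\omega)$. Uniformly over all tables $\tau:\{0,\dots,J-1\}\to\{0,1\}^\omega$, the map
\[
(j,c)\longmapsto(\tau(j),c),\qquad 0\le j<J,\quad c\in\{0,1\}^\nu,
\]
has cost at most $(1+o(1))\sqrt{J\omega/d}$.
\end{proposition}

\begin{proof}
Fix $m\ge2d+6$ and take $D,\chi_i,\lambda_i,\zeta_i(\eps)$ from Lemma~\ref{lem:gadget}. We write numbers of $[0,1)$ in base $\beta=2^{m-1}$. A digit smaller than $\beta/16$ is \emph{ordinary}, and holds $m-5$ bits. The digit $\beta/8$ is the \emph{marker}.

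\smallskip\noindent\textbf{Step 1: layout.} Put $\ell=1+\lceil\nu/(m-5)\rceil+\lceil\omega/(m-5)\rceil$. Consider the triples
\[
(t,i,s),\qquad1\le t\le K,\quad1\le i\le D,\quad0\le s<\lfloor(K-t)/\ell\rfloor,
\]
where $K$ is the least integer for which there are at least $J$ of them. Their number is $DK^2/(2\ell)+O(K)$, so
\begin{equation}\label{eq:K}
K=(1+o(1))\sqrt{\frac{J\omega}{d(m-2d+2)(m-5)}}.
\end{equation}
Assign triples to the addresses $j$ in lexicographic order. The sums $\sum_{k<x}\lfloor k/\ell\rfloor$ have a closed form in the quotient and remainder of $x$ by $\ell$. So binary search computes the triple from $j$ with a circuit of size $(\log J)^{O(1)}$.

For each $(t,i)$ define a number $W_{t,i}\in[0,1)$ as follows. Its \emph{slot} $s$ consists of the digit positions $2+s\ell,\dots,1+(s+1)\ell$. If $(t,i,s)$ is assigned to $j$, the last $\lceil\omega/(m-5)\rceil$ digits of this slot spell $\tau(j)$ in ordinary digits. All other digits are zero.

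Let $E(c)$ be the $\ell$-digit integer formed by the marker, then $c$ in ordinary digits, then zeros. For a query $(j,c)$ with triple $(t,i,s)$, put $\xi=\beta^{-1-(s+1)\ell}E(c)$. The sum $W_{t,i}+\xi$ involves no carries. Its slot $s$ contains the marker, $c$ and $\tau(j)$, and all its other digits are ordinary.

\smallskip\noindent\textbf{Step 2: initial positions.} For the moment $J$ and $\tau$ are fixed, and $\eps$ is small. Send the query to
\begin{equation}\label{eq:wait}
-3t-1+\zeta_i(\eps)+\eps\xi/\lambda_i\ \in(-3t-1,-3t).
\end{equation}
To do so, compute $t$ and the string $(i,s,E(c))$ by Lemma~\ref{lem:tools}(d), and place them in two coordinates by Lemma~\ref{lem:tools}(e). As a function of the integer $(i,s,E(c))$, the number $\zeta_i(\eps)+\eps\xi/\lambda_i$ is affine on each of at most $DK/\ell$ disjoint intervals. So one shear and one singular affine map produce \eqref{eq:wait}. The cost is $(\log J)^{O(1)}+O(K/\ell)=o(K)$, independently of $\eps$.

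\smallskip\noindent\textbf{Step 3: $K$ rounds.} Round $t$ consists of three scalar maps. The first translates $[-3t-1,-3t]$ onto $[0,1]$ and is the identity outside $(-3t-2,-3t+1)$. The second is the function $\Psi_\eps$ of Lemma~\ref{lem:gadget} for $(W_{t,1},\dots,W_{t,D})$. The third is
\[
z\longmapsto\begin{cases}
\text{the inverse of }\Psi_\eps|_{[-3K-1,-1]}&\text{on }\Psi_\eps([-3K-1,-1]),\\
z/2&\text{on }[-\frac1{32},\frac5{32}],\\
z/2-2&\text{on }[\frac7{32},\frac{11}{32}],\\
(z-\chi)/\eps&\text{on }[\chi-\frac1{32},\chi+\frac1{32}],\quad\chi\in\{\frac12,\frac34\}.
\end{cases}
\]
By Lemma~\ref{lem:gadget}(a,b), for small $\eps$ these are affine functions on five disjoint intervals. Complete the first and third maps by affine interpolation. A round then costs at most $m+14$.

Follow a query with triple $(t,i,s)$. The rounds before $t$ leave its position \eqref{eq:wait} exactly unchanged. By Lemma~\ref{lem:gadget}(c), round $t$ sends it to $W_{t,i}+\xi+o(1)$ as $\eps\downarrow0$.

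Suppose that it enters a later round at a position converging to $z=0.a_1a_2a_3\ldots$, with $a_2\le\beta/8$, and put $z'=0.a_2a_3\ldots$. Since $z'<\frac12$, we have $\Lambda^m(z)=2z'$. If $a_2$ is ordinary, then $2z'\in[0,\frac18]$, and the position after the round converges to $z'$. If $a_2$ is the marker, then $2z'\in[\frac14,\frac5{16}]$, and the position converges to $z'-2\in(-2,-1)$. In this second case all remaining rounds leave it unchanged.

Thus each round deletes one digit until the marker is in front. This happens in round $t+1+s\ell\le K$.

\smallskip\noindent\textbf{Step 4: reading the answer.} There are finitely many queries, so the limit $\eps\downarrow0$ of the map constructed so far has cost at most $(m+14)K+o(K)$. After adding $2$, the first $\ell$ digits of its value are the marker, $c$ and $\tau(j)$. Lemma~\ref{lem:tools}(d,e) extracts $(\tau(j),c)$ at cost $(\log J)^{O(1)}$. By \eqref{eq:K}, the total cost is at most
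\[
\bigg(\frac{m+14}{\sqrt{(m-2d+2)(m-5)}}+o(1)\bigg)\sqrt{\frac{J\omega}d}.
\]
Since $m$ can be arbitrarily large, the proposition follows.
\end{proof}

\section{Sufficiency via random coding}\label{sec:code}

For a sample size $n$, put $\nu=\lceil7\gamma^{-1}\log n\rceil$. A \emph{cell} is a half-open dyadic cube of side $2^{-\nu}$ in $[0,1)^d$. We identify it with a string $c$ of $d\nu$ bits, and write $c(\bfx)$ for the cell containing $\bfx$. By \eqref{eq:energy} and Markov's inequality, for large $n$,
\begin{equation}\label{eq:cells}
\sum_c\mu(c)^2\le(\mu\otimes\mu)\big\{|\bfx-\bfx'|\le\sqrt d\,2^{-\nu}\big\}\le n^{-6}.
\end{equation}

Fix $r$, a finite set $\cV\subset\scrY$, and probability vectors $p(\cdot|A,B)$ and $q(\cdot|A)$ on $\cV$, for $A\in\cA_r$ and $B\in\cB_r$. Assume that every $q(u|A)$ is a positive dyadic rational. Given $n$ data points, of which $n_{AB}$ lie in $A\times B$, put
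\[
\hat I=\sum_{A,B}\frac{n_{AB}}n\,\KL\big(p(\cdot|A,B)\,\|\,q(\cdot|A)\big).
\]
This quantity is bounded independently of the data.

\begin{lemma}\label{lem:code}
Let $\delta>0$. For all large $n$, and for every dataset of $n$ points whose inputs lie in distinct cells, there is a map $f$ from the cells to $\cV$ such that, for all $A,B,u$:
\begin{enumerate}
\item[(a)] the number of data points in $A\times B$ with $f(c(\bfx))=u$ is within $\delta n$ of $n_{AB}\,p(u|A,B)$, and is zero if $p(u|A,B)=0$;
\item[(b)] $\rho\{(\bfx,y)\in A\times B:f(c(\bfx))=u\}$ is within $\delta$ of $\rho(A\times B)\,q(u|A)$;
\item[(c)] with $\cV$ coded by bit strings, $c\mapsto(f(c),c)$ has cost at most $\sqrt{n(\hat I+\delta)/d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a power of two $J$ with $\bar n:=n/J\in[\log^2n,2\log^2n)$. Put $\omega=\lceil\bar n(\hat I+\delta/2)\rceil$ and $k=2\lceil\log^3n\rceil$. We use two independent random functions:
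\[
h(c)\in\{0,\dots,J-1\},\qquad\qquad \varphi(c,\sigma)\in\cV\quad\text{for }\sigma\in\{0,1\}^\omega.
\]
The values of each function are $k$-wise independent. Each $h(c)$ is uniform, and $\varphi(c,\sigma)$ has law $q(\cdot|A)$ when $c\subset A$. Such functions are obtained from the leading bits of uniformly random polynomials of degree less than $k$ over the field with $2^{d\nu+\omega}$ elements. Every realization is then computed by a circuit of size $(\log n)^{O(1)}$.

We call $h(c)$ the \emph{bucket} of $c$, and $\sigma$ a \emph{seed}. We will choose a seed $\tau(j)$ for each bucket $j$ and set
\[
f(c)=\varphi\big(c,\tau(h(c))\big).
\]
For any such choice, Lemma~\ref{lem:tools}(d) and Proposition~\ref{prop:table} bound the cost by $(1+o(1))\sqrt{J\omega/d}$. This proves (c).

\smallskip\noindent\textbf{Step 1: the buckets are balanced.} We use the following inequality \cite[Lemma 2.3]{BR}. If $t\ge4$ is even and $Z$ is a sum of $t$-wise independent variables in $[0,1]$, then
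\[
\PP(|Z-\E Z|\ge x)\le8\big((t\,\E Z+t^2)/x^2\big)^{t/2}.
\]
Let $n_{jAB}$ count the data points of $A\times B$ in bucket $j$. Its mean is $n_{AB}/J\le\bar n$. Take $t=2\lceil\log n\rceil$ and $x=\delta'\bar n$, with $\delta'>0$ fixed and small. The bound is $o(1/n)$. So we can fix $h$ such that $n_{jAB}\le n_{AB}/J+\delta'\bar n$ for all $j,A,B$.

\smallskip\noindent\textbf{Step 2: every bucket has a good seed.} Round each number $n_{jAB}\,p(u|A,B)$ up or down to an integer, preserving the sum over $u$. Call $\sigma$ \emph{good} for $j$ if, for all $A,B,u$, exactly that many of the $n_{jAB}$ points receive the value $u$ from $\varphi(\cdot,\sigma)$.

A bucket contains $O(\bar n)\le k/2$ data points, so their values are independent. We recall that $s$ independent draws from $q$ have a prescribed empirical law $p'$, with denominator $s$, with probability at least $(s+1)^{-|\cV|}2^{-s\KL(p'\|q)}$ \cite[Section 11.1]{CT}. Since $\KL(\cdot\|q(\cdot|A))$ is uniformly continuous, the probability $\pi_j$ that a given seed is good satisfies
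\[
-\log\pi_j\le\sum_{A,B}n_{jAB}\KL\big(p(\cdot|A,B)\|q(\cdot|A)\big)+o(\bar n)\le\bar n(\hat I+\delta/4),
\]
provided $\delta'$ was chosen small enough.

The events that different seeds are good for $j$ are pairwise independent. By Chebyshev's inequality, none occurs with probability at most $(2^\omega\pi_j)^{-1}\le2^{-\delta\bar n/4}=o(1/n)$. Hence, with probability tending to one, every bucket has a good seed $\tau(j)$. The rounding errors add up to at most $J=o(n)$, and zeros are not rounded. This gives (a).

\smallskip\noindent\textbf{Step 3: every seed is typical on unseen data.} For fixed $j,\sigma,A,B,u$, consider
\[
Z=\sum_{c\subset A,\ h(c)=j}\rho(c\times B)\big(\mathbf 1_{\{\varphi(c,\sigma)=u\}}-q(u|A)\big).
\]
Its $k$-th moment is the same as for fully independent summands. By Hoeffding's inequality and \eqref{eq:cells},
\[
\E Z^k\le\Big(k\sum_c\mu(c)^2\Big)^{k/2}\le(kn^{-6})^{k/2}.
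\]
Thus $\PP(|Z|>1/n)\le n^{-k}$ for large $n$. There are only $2^{O(\log^2n)}$ choices of $(j,\sigma,A,B,u)$. So, with probability tending to one, $|Z|\le1/n$ for all of them, and in particular for the seeds chosen in Step 2. Summing over $j$ gives an error of at most $J/n=o(1)$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By \eqref{eq:cells} and the Borel--Cantelli lemma, almost surely the inputs of $\scrD_n$ lie in distinct cells for all large $n$. Almost surely, $n_{AB}/n\to\rho(A\times B)$ for all $r$, $A\in\cA_r$ and $B\in\cB_r$. We work on these events and on the event of part (i). The rest of the argument is deterministic.

\smallskip\noindent\textbf{Step 1: simple pairs.} Call an admissible pair \emph{simple} if, for $(X,Y)\in A\times B$, the conditional law of $U$ is $p(\cdot|A,B)$ under $P$ and $q(\cdot|A)$ under $Q$, with $r,\cV,p,q$ as above. For such a pair, $\hat I\to\KL(P\|Q)$.

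Take $0<\delta<\frac12$ and $f$ from Lemma~\ref{lem:code}. By inner regularity, choose a compact subset of each cell so that their union $\cK$ contains all the inputs and has $\mu(\cK)>1-\delta$. Then $c(\bfx)$ is continuous on $\cK$. We map $\bfx\in\cK$ to $c(\bfx)$, then to the code of $u=f(c(\bfx))$, and finally to a point of $\R^d$. This point is $u$ for vector targets, and $(u+\frac12)\bfe_1$ in classification. By Lemma~\ref{lem:tools}, some flow approximates this map within $\delta$ on $\cK$ and has at most
\[
\sqrt{n(\hat I+\delta)/d}+(\log n)^{O(1)}
\]
switches.

Replace its predictions by $f(c(\bfx))$. This moves them by at most $\delta$ on $\cK$, and does not change them there in classification. By Lemma~\ref{lem:code}, the resulting training and test laws give each set $A\times B\times\{u\}$ the same mass as $P$ and $Q$, respectively, up to $\delta+o(1)$.

A simple pair remains simple when $r$ increases. Taking $r$ large and then $\delta$ small, we make the training and test laws as close to $(P,Q)$ as we wish in the Prokhorov metric, for all large $n$. A diagonal choice gives controls with
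\begin{equation}\label{eq:limsup}
(P^n_{\theta_n},Q_{\theta_n})\to(P,Q),\qquad\limsup_{n\to\infty} dL(\theta_n)^2/n\le\KL(P\|Q).
\end{equation}
In classification with $p(u|A,\{y\})=\mathbf 1_{\{u=y\}}$, these controls classify $\scrD_n$, by Lemma~\ref{lem:code}(a).

\smallskip\noindent\textbf{Step 2: general pairs.} We approximate an admissible pair by simple pairs whose relative entropies have upper limit at most $\KL(P\|Q)$.

If $\scrY=\R^d$, let $[u]_r$ be the lowest corner of the cube of $\cB_r$ containing $u$, or $0$ if $u$ lies in the unbounded set. In classification let $[u]_r=u$. Let $\cV$ be the set of values that $[U]_r$ takes with positive probability under $P$ or $Q$. Define
\[
p(u|\bfx,B)=P\big([U]_r=u\mid X=\bfx,\ Y\in B\big),\qquad q(u|\bfx)=Q\big([U]_r=u\mid X=\bfx\big).
\]
Together with $\rho$, these kernels define an admissible pair, which converges to $(P,Q)$ as $r\to\infty$. Its relative entropy equals that of the images of $P$ and $Q$ under the map that retains $X$, the set of $\cB_r$ containing $Y$, and $[U]_r$. By the data processing inequality, it is at most $\KL(P\|Q)$.

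Next replace $q$ by $(1-\delta)q+\delta/|\cV|$. This moves $Q$ by at most $\delta$ in total variation, and increases the relative entropy by at most $-\log(1-\delta)$. Finally, approximate $p(u|\cdot,B)$ and $q(u|\cdot)$ in $L^1(\mu)$ by kernels that are constant on small dyadic cubes, with $q$ dyadic and at least $\delta/(2|\cV|)$. The relative entropies converge, since $\sum_up\log(p/q)$ is bounded and uniformly continuous in this range. The resulting pairs are simple.

A second diagonal choice gives \eqref{eq:limsup} for every admissible pair, and part (i) turns the upper limit into a limit. In classification with $P(U=Y)=1$, we keep $p=\mathbf 1_{\{u=y\}}$ throughout, so exact classification is preserved.
\end{proof}

\begin{remark}\label{rem:bounded}
If $U$ is bounded under $P$ and $Q$, all the sets $\cV$ in this proof lie in one bounded set. Hence the terminal positions of the data under $\theta_n$ are bounded uniformly in $n$.
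\end{remark}

\section{Classification and approximate control}\label{sec:apps}

For an admissible pair, the chain rule gives
\begin{equation}\label{eq:chain}
\KL(P\|Q)=I_P(Y;U|X)+\E\,\KL\big(P(U\in\cdot\mid X)\,\|\,q(\cdot|X)\big).
\end{equation}
In classification all our laws are supported on a fixed compact set, and the function $\mathbf 1_{\{U\ne Y\}}$ is continuous. So every sequence of pairs has a convergent subsequence, and the errors converge along it.

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The training laws of controls that classify $\scrD_n$ converge to the law $P$ of $(X,Y,Y)$. For this $P$, formula \eqref{eq:chain} reads
\begin{equation}\label{eq:cross}
\KL(P\|Q)=H(Y|X)+\E\,\KL\big(\eta(\cdot|X)\,\|\,q(\cdot|X)\big)=-\E\log q(Y|X).
\end{equation}
The minimum is $H(Y|X)$, and it is attained only when $q=\eta$ $\mu$-almost everywhere. The two parts of Theorem~\ref{thm:main} now give \eqref{eq:entropy}. Under the assumption of (a), every limit point of the test laws attains this minimum, which proves (a).

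If $L(\theta_n)/\sqrt n$ is bounded along a subsequence, some limit point makes \eqref{eq:cross} finite. Then $q(Y|X)>0$ almost surely. Under the assumption of (b), the kernel $q$ therefore selects a label of non-maximal probability with positive probability, and its error exceeds the Bayes error.

Conversely, let $q$ be a mixture of a Bayes classifier, with weight $1-\delta$, and the uniform law, with weight $\delta$. Then \eqref{eq:cross} is finite, so Theorem~\ref{thm:main}(ii) gives controls that classify $\scrD_n$ with $O(\sqrt n)$ switches. Their limiting test error is within $\delta$ of the Bayes error. Let $\delta\to0$ slowly enough with $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
Given the unlabeled set of $2N$ points, all $\binom{2N}N$ balanced labelings are equally likely. By Lemma~\ref{lem:count}, at most $2^{2NR+o(N)}$ of them can be realized with at most $k_N$ switches. This gives the upper bound.

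For the lower bound, let $n=2N$ if $R>1$. Otherwise let $n=2\lfloor R'N\rfloor$ with $0<R'<R$. Use the cells associated with $n$. By \eqref{eq:cells}, all $2N$ points lie in distinct cells with probability tending to one. Order them by the integers that represent their cells. Give the first $n$ points any balanced labeling, the next $N-n/2$ the label $1$, and the rest the label $0$.

Apply Lemma~\ref{lem:code} to the first $n$ points, with $p=\mathbf 1_{\{u=y\}}$ and $q=\frac12$, so that $\hat I=1$. From $(f(c),c)$, a circuit that compares $c$ with two constants obtains the correct label of every point. By Lemma~\ref{lem:tools}, the labeling is realized with $\sqrt{n(1+\delta)/d}+(\log n)^{O(1)}$ switches. This is at most $k_N$ for small $\delta$ and large $N$. Therefore
\[
\PP(L^*\le k_N)\ge(1-o(1))\binom n{n/2}\Big/\binom{2N}N.
\]
This proves the claim for $R>1$. For $R\le1$, let $R'\uparrow R$.
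\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pen}]
Put $\beta=\log\frac{1-\lambda}\lambda$. By Theorem~\ref{thm:main}, the minimal values converge to the minimum of $\beta P(U\ne Y)+\KL(P\|Q)$ over admissible pairs, and every limit point of $(P^n_{\theta_n},Q_{\theta_n})$ is a minimizer. It suffices to identify this minimizer and show that it is unique.

We can minimize separately for each $\bfx$. Abbreviate $\eta=\eta(1|\bfx)$ and $q=q(1|\bfx)$, and put $t=\lambda+(1-2\lambda)q\in[\lambda,1-\lambda]$. For fixed $q$, the Gibbs variational principle gives the unique optimal kernel $p(u|\bfx,y)\propto q(u|\bfx)\,2^{-\beta\mathbf 1_{\{u\ne y\}}}$. The corresponding value is
\[
-\eta\log t-(1-\eta)\log(1-t)+\log(1-\lambda).
\]
Its unique minimizer $t$ is the point of $[\lambda,1-\lambda]$ nearest to $\eta$.

If $e\le\lambda$, then $q\in\{0,1\}$ is the Bayes prediction and $p=q$. Both errors equal $e$, and the relative entropy is zero. If $e>\lambda$, then $t=\eta$ and $q=(\eta-\lambda)/(1-2\lambda)$. The training error is
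\[
\eta\,\frac{(1-q)\lambda}{t}+(1-\eta)\frac{q\lambda}{1-t}=\lambda.
\]
The relative entropy is then $H_2(\eta)+\log(1-\lambda)-\beta\lambda=H_2(e)-H_2(\lambda)$. The test error is $\eta+(1-2\eta)q=e+(1-2e)(e-\lambda)/(1-2\lambda)$. Integrate over $\bfx$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rd}]
The function $R$ is finite on $(0,\infty)$, as one sees by quantizing $Y$. It is convex, because mutual information is convex in the kernel. Hence it is continuous.

For the upper bound, choose $U$ with $\E|U-Y|^2<\Delta$ and $I(Y;U|X)\le R(\Delta)+\delta$. By truncation and the data processing inequality, we may assume that $U$ is bounded. Let $P$ be the law of $(X,Y,U)$, and let $q$ be the conditional law of $U$ given $X$. By \eqref{eq:chain} and Theorem~\ref{thm:main}(ii), there are controls with $dL^2/n\to I(Y;U|X)$ whose training laws converge to $P$. By Remark~\ref{rem:bounded} and the strong law of large numbers, $|u-y|^2$ is uniformly integrable under these laws. So the mean square error is eventually below $\Delta$.

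For the lower bound, take optimal controls and compose their flows with the projection $\pi$ onto $[-M,M]^d$. This projection has cost at most $2d$, since clipping one coordinate on one side is a limit of elementary maps. By Lemma~\ref{lem:tools}(a), boundedly many extra switches realize it within $1/n$ on the image of the cube. The new training and test laws are tight. Since $\pi$ is $1$-Lipschitz, any limit point satisfies
\[
\big(\E_P|U-Y|^2\big)^{1/2}\le\sqrt\Delta+\big(\E|\pi(Y)-Y|^2\big)^{1/2}=:\sqrt{\Delta_M}.
\]
Theorem~\ref{thm:main}(i) and \eqref{eq:chain} give $\liminf dL_n^*(\Delta)^2/n\ge R(\Delta_M)$. Let $M\to\infty$ through the integers.
\end{proof}

\section*{Conclusions}

A control of \eqref{eq:node} with $L$ switches stores $(1+o(1))dL^2$ bits. On random data, this number divided by $n$ bounds the limiting relative entropy between the training and test laws, and admissibility is the only other constraint. The minimal number of switches, its lower tail, and the effect of penalizing switches all follow from this description and the two estimates behind it.

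We mention two connections.
\begin{itemize}
\item \textbf{Residual networks.} Lemma~\ref{lem:count} does not use the condition $1+\bfa\cdot\bfw>0$, and our controls are compositions of maps \eqref{eq:elem}. So all the results also hold for residual networks with one ReLU neuron per block \cite{LJ}, with $L$ the number of blocks.
\item \textbf{Trained controls.} The experiments in \cite{AOZ} use $60$ random points, a truncated ReLU and gradient-based training, and find switch counts close to the cluster-based bound. They do not conflict with \eqref{eq:entropy}, which is asymptotic and concerns the best control. For large samples in fixed dimension, however, the order $n/d$ is far from optimal.
\end{itemize}

\section*{Future work}

\begin{enumerate}
\item \textbf{Growing dimension.} We keep $d$ fixed. When $L$ is much smaller than $d$, the flow acts on a classifier through only about $d$ effective parameters per piece, so we expect a different constant. The law in this regime is not determined here.
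\item \textbf{Precision and algorithms.} Our controls use very large and very precise parameters, and we do not claim that training finds them. It would be useful to know the analogue of Theorem~\ref{thm:main} under a bound on the precision or on the total variation of the control.
\item \textbf{Other activations.} For smooth activations the flow of a constant control is not piecewise affine, and Lemma~\ref{lem:count} does not apply. We do not know the storage capacity in that case.
\end{enumerate}

\end{document}
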